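# Donsker theorems and optimal uniform rates for integrated functionals of a latent scalar semimartingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the occupation measure of a latent scalar process, such as a spot variance or a beta, can be estimated uniformly over an arbitrary class of test functions on a compact interval. The process has a nonvanishing diffusion coefficient and is a smooth function of a latent state; the state and its diffusion coefficient are continuous Itô semimartingales. A single estimator has, for every class, an error of the order of an explicit Gaussian width of that class. This holds for regularly sampled prices with leverage and jumps of activity below one, with or without conditionally independent microstructure noise having all moments. In a Brownian submodel, available for variance, beta and correlation, no estimator has a better rate for any class. For these processes, a class therefore obeys a Donsker theorem throughout the model at rate $n^{1/2}$ ($n^{1/4}$ with noise) if and only if its derivatives form a pregaussian set. The Glivenko–Cantelli classes are characterized as well, and they include every uniformly bounded class.

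*AMS subject classifications:* 60F17, 60J55, 62C20, 62G05.

*Keywords and phrases:* Donsker theorem, occupation measure, Gaussian width, minimax rate, spot volatility, microstructure noise.

## 1. Introduction

Let $V$ be a latent process, such as the spot variance or the market beta of an asset. Its occupation measure acts on test functions by

$$\mathbb Fg\equiv\int_0^1g(V_t)\,dt. \tag{1.1}$$

Li, Zhang and Liu [18] began an empirical process theory for estimators of $\mathbb F$ built from $n$ high-frequency returns. They proved uniform consistency over classes $\mathcal G$ that satisfy a random bracketing condition. They also pointed out that testing requires Donsker theorems, and they left nonsmooth test functions and noisy data as open problems.

Such a theory should answer three questions. What is the best uniform rate over a given class? Which classes obey a functional central limit theorem? Which classes can be estimated consistently at all? We answer these questions when $V$ is a scalar continuous semimartingale with a nonvanishing diffusion coefficient, under the regularity conditions of Sections 2.1 and 3.1.

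The answers depend on one quantity. Let $\mathbb W$ be white noise on $\mathbb R$, and take $b\asymp n^{-1/4}$, or $b\asymp n^{-1/8}$ for noisy data. For test functions that vary only on a fixed compact interval, set

$$T_bg(x)\equiv\frac12\int_0^\infty e^{-y/b}\{g(x+y)-g(x-y)\}\,dy,\qquad R_b(\mathcal G)\equiv\mathbb E\sup_{g\in\mathcal G}|\mathbb W(T_bg)|. \tag{1.2}$$

We construct one estimator whose uniform error is $O_p(R_b(\mathcal G))$ for every class $\mathcal G$ (Theorems 1 and 3). We then show that, in a fixed Brownian submodel, the error of every estimator exceeds a constant multiple of $R_b(\mathcal G)$ with probability bounded away from zero (Theorem 4). The constants do not depend on the class. The submodel exists for variance, beta and correlation, among other examples.

Whenever it exists, the two bounds lead to necessary and sufficient conditions (Theorem 5). In particular, $\mathcal G$ is a Donsker class at rate $n^{1/2}$ ($n^{1/4}$ with noise) exactly when $\{g':g\in\mathcal G\}$ is pregaussian in $L^2$. Occupation times satisfy no functional central limit theorem at their optimal uniform rate, whichever estimator is used. Their integrals do satisfy one, and this gives distribution-free confidence bands.

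Several lines of earlier work are related. For a fixed $C^3$ test function, Jacod and Rosenbaum [13] proved an efficient central limit theorem. Li, Liu and Xiu [14] obtained one with the multiscale jackknife that we borrow, and Chen [4] treated noisy data. Functional limits for smooth one-parameter families appear in [16, 17]. For occupation times, Li, Todorov and Tauchen [15] obtained the rate $n^{-1/4+\iota}$ for any $\iota>0$ and left optimality open; occupation densities are studied in [15, 28]. The functional limits in [5, 6] require a time span that tends to infinity. Chen, Li, Xie and Yan [3] extend the consistency results of [18] to pure-jump prices. Occupation functionals of a directly observed process are studied in [1, 11, 19]. We know of no earlier characterization of rates or of Donsker classes for a latent occupation measure.

The closest result in spirit is that of van der Vaart and van Zanten [26]. For a continuously observed ergodic scalar diffusion, they showed that the Donsker property reduces to pregaussianity. We take from them the idea of combining a bound on local time with majorizing measures. We also use smoothing of the empirical measure, as in [9], martingale approximation through a Poisson equation [10], and splitting [20]. The main new construction is in the lower bound. It perturbs the square root of Brownian local time in a way that preserves elapsed time and changes the occupation density linearly.

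Our assumptions are stronger than those needed for consistency in [18]. They exclude volatility jumps, rough volatility, price jumps of activity one or more, and vector-valued $V$.

Section 2 gives the generic theorems. Section 3 applies them to price data and states the converses. Section 4 concludes, and Section 5 contains the proofs.

*Notation.* We write $\|z\|_{\mathcal G}=\sup_{g\in\mathcal G}|z(g)|$, and $\|\cdot\|_2$ for the norm of $L^2=L^2(\mathbb R)$. For a kernel $K$, $K_b(x)=K(x/b)/b$. Probabilities of nonmeasurable sets are outer probabilities. The constant $C$ may change from line to line.

## 2. Uniform rates and a Donsker theorem for integrated functionals

### 2.1. The empirical occupation measure

On $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let $S$ be a state process with values in an open subset $\mathcal S$ of a Euclidean space. Let $V_t=H(S_t)$ for a known real function $H\in C^3(\mathcal S)$. The boundedness conditions below are removed by localization in Section 3.

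**Assumption 1.** *The process $S$ stays in a compact subset of $\mathcal S$, and*

$$S_t=S_0+\int_0^t\tilde a_s\,ds+\int_0^t\tilde\sigma_s\,dB_s, \tag{2.1}$$

*where $B$ is a multivariate Brownian motion and $\tilde\sigma$ is a continuous Itô semimartingale. The processes $\tilde a$ and $\tilde\sigma$, and the drift and diffusion coefficients of $\tilde\sigma$, are bounded.*

The diffusion coefficient of $V$ is $\eta_t=|\tilde\sigma_t^\top\nabla H(S_t)|$. Our results hold on the event

$$\Omega_+\equiv\Big\{\min_{t\le1}\eta_t>0\Big\}.$$

On this event $\mathbb F$ has a bounded density, because the local time of $V$ is càdlàg in space and compactly supported [22, Chapter VI].

The data enter through statistics $Z_i$, $1\le i\le1/\delta$, where $\delta=\delta_n\to0$. Put $\zeta_i=Z_i-S_{(i-1)\delta}$ and $\Delta_iB=B_{i\delta}-B_{(i-1)\delta}$.

**Assumption 2.** *Assumption 1 remains valid in filtrations $\mathcal F^n_t\supseteq\mathcal F_t$, possibly on an extended space, and $Z_i$ is $\mathcal F^n_{i\delta}$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F^n_t]$.*

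*(i) For a $C^1$ function $\Sigma$ with positive semidefinite values, all $q\ge1$, and $t=(i-1)\delta$,*

$$\mathbb E_t|\zeta_i|^q\le C_q,\quad|\mathbb E_t\zeta_i|\le C\delta^{1/2},\quad|\mathbb E_t\zeta_i\zeta_i^\top-\Sigma(S_t)|\le C\delta^{1/4},\quad|\mathbb E_t\zeta_i\Delta_iB^\top|\le C\delta^{3/4}.$$

*(ii) We have $\delta^{1/2}\sum_i|\mathbb E_{(i-1)\delta}\zeta_i|=o_p(1)$. The finite-dimensional distributions of $\delta^{1/2}\sum_{i\le t/\delta}\zeta_i$ converge $\mathcal F$-stably to those of $\int_0^t\Sigma(S_s)^{1/2}dW'_s$, where $W'$ is a Brownian motion independent of $\mathcal F$.*

Choose a multiple $k$ of 4 with $k\asymp\delta^{-1/2}$, and set

$$h=k\delta,\qquad b=\sqrt h\asymp\delta^{1/4},\qquad J=\lfloor1/h\rfloor.$$

For $m\in\{1,2,4\}$, divide $[0,Jh)$ into windows of length $h/m$. On each window, let $\widehat S^{(m)}_t$ be the average of the $k/m$ corresponding statistics $Z_i$, and keep the last value on $[Jh,1]$. Put $\widehat V^{(m)}_t=H(\widehat S^{(m)}_t)$, with $H=0$ off $\mathcal S$. Then $\mathbb F^{(m)}_ng=\int_0^1g(\widehat V_t^{(m)})dt$ is a plug-in estimator of the kind used in [18].

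Fix an even $K\in C_c^\infty$ supported in $[-1,1]$, with $\int K=1$ and $\int x^2K(x)dx=0$. Our estimator is the signed measure $\mathbb F_n$ given by

$$\widetilde{\mathbb F}_n\equiv5\mathbb F^{(2)}_n-2\mathbb F^{(1)}_n-2\mathbb F^{(4)}_n,\qquad\mathbb F_ng\equiv\widetilde{\mathbb F}_n(K_b*g). \tag{2.2}$$

### 2.2. A uniform rate for every class

Fix a compact interval $I$ of positive length. Let $\mathcal B$ be the space of bounded Borel functions that are constant on each of the two components of $\mathbb R\setminus I$. We identify functions that agree almost everywhere. A class $\mathcal G\subseteq\mathcal B$ need not be uniformly bounded.

Working in $\mathcal B$ is a spatial localization. On the event that $V$ stays in the interior of $I$, both $\mathbb F$ and $\mathbb F_n$ are carried by $I$, apart from an event of vanishing probability. The values of $g$ off $I$ are then irrelevant.

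For $A\subseteq L^2$, let $w(A)=\mathbb E\sup_{\psi\in A}|\mathbb W(\psi)|$, computed over a countable dense subset. Thus $R_b(\mathcal G)=w(T_b\mathcal G)$. With $\mathcal E(x)=e^{-|x|}/2$ and $g'$ the distributional derivative,

$$T_bg=b^2\,\mathcal E_b*g',\qquad\widehat{T_bg}(\xi)=\frac{b^2}{1+b^2\xi^2}\,\widehat{g'}(\xi). \tag{2.3}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2(i) hold. For each $\varepsilon>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\mathcal G\subseteq\mathcal B$,*

$$\mathbb P\big(\Omega_+\cap\{\|\mathbb F_n-\mathbb F\|_{\mathcal G}>CR_b(\mathcal G)\}\big)\le\varepsilon.$$

Formula (2.3) shows two regimes. At frequencies below $1/b$, $T_bg$ is close to $b^2g'$, which reflects the sampling error of the spot estimates. At higher frequencies, $T_b$ integrates $g$. This reflects the fluctuations of the local time of $V$ on scales that the data cannot resolve.

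### 2.3. The Donsker theorem

A set $A\subseteq L^2$ is *pregaussian* if it is totally bounded and $\mathbb W$ has a version that is uniformly continuous on $A$. Write $\mathcal G'=\{g':g\in\mathcal G\}$. The statement that $\mathcal G'$ is pregaussian includes the requirement $\mathcal G'\subseteq L^2$.

Put $\tau_t^2=(\nabla H^\top\Sigma\nabla H)(S_t)$. On $\Omega_+$, the measure $\int_0^11_{\{V_t\in dx\}}\tau_t^2dt$ has a bounded density $\lambda$. With $\mathbb W$ independent of $\mathcal F$, define $\mathbb Gg=\mathbb W(g'\sqrt\lambda)$. Given $\mathcal F$, this process is centered Gaussian with covariance

$$\int_0^1g_1'(V_t)g_2'(V_t)\,\tau_t^2\,dt. \tag{2.4}$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\mathcal G\subseteq\mathcal B$, and that $\mathcal G'$ is pregaussian. Then, in restriction to $\Omega_+$, $\delta^{-1/2}(\mathbb F_n-\mathbb F)$ converges $\mathcal F$-stably in $\ell^\infty(\mathcal G)$ to the tight limit $\mathbb G$.*

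No bracketing or entropy condition is imposed. For a single test function, the theorem requires only one square-integrable derivative.

## 3. Applications

### 3.1. Price data with and without noise

Let $\mathcal C$ be the cone of positive definite $d\times d$ matrices. The log price is

$$X_t=X_0+\int_0^ta_s\,ds+\int_0^tc_s^{1/2}dW_s+\int_0^t\!\!\int\varsigma(s,x)\,\mu(ds,dx), \tag{3.1}$$

where $\mu$ is a Poisson random measure with intensity $ds\otimes\nu(dx)$. We consider two sampling schemes.

*Without noise*, we observe $X_{l/n}$ for $0\le l\le n$. The state is $S=c$, with $\mathcal S=\mathcal C$. Set

$$\delta=1/n,\qquad\bar Y_i=\delta^{-1/2}(X_{i\delta}-X_{(i-1)\delta}),\qquad Z_i=\bar Y_i\bar Y_i^\top1_{\{|\bar Y_i|\le\log n\}}.$$

*With noise*, we observe $Y_l=X_{l/n}+v_{l/n}^{1/2}e_l$. The $e_l$ are i.i.d. and independent of $\mathcal F$, with mean zero, identity covariance and all moments finite. The state is $S=(c,v)$, with $\mathcal S=\mathcal C\times\mathcal C$. We pre-average over disjoint windows, as in [21]. Let $N=\lceil\sqrt n\rceil$, $\delta=N/n$, $\omega_l=\sqrt2\sin(\pi(l-1)/N)$ and $y_{i,l}=Y_{(i-1)N+l}-Y_{(i-1)N+l-1}$. Set

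$$\bar Y_i=\delta^{-1/2}\sum_{l=2}^N\omega_ly_{i,l},\qquad\hat v_i=\frac{\sum_{l=2}^Ny_{i,l}y_{i,l}^\top}{2(N-1)},\qquad Z_i=\big(\bar Y_i\bar Y_i^\top1_{\{|\bar Y_i|\le\log n\}}-\pi^2\hat v_i,\ \hat v_i\big).$$

**Assumption 3.** *The state is $\mathcal S$-valued and satisfies (2.1), and $W$ consists of the first $d$ components of $B$. The process $\tilde a$ is locally bounded, and $\tilde\sigma$ is a continuous Itô semimartingale with locally bounded coefficients. The drift $a$ is càdlàg and adapted, and $\varsigma$ is predictable. For some $r\in(0,1)$, stopping times $T_m\uparrow\infty$ and $\nu$-integrable functions $D_m$, we have $|\varsigma(t,x)|^r\wedge1\le D_m(x)$ for $t\le T_m$.*

**Theorem 3.** *Under Assumption 3, the conclusions of Theorems 1 and 2 hold in both sampling schemes, with*

$$\tau_t^2=2\operatorname{tr}\big[\{\partial_cH(S_t)(c_t+\pi^2v_t)\}^2\big]. \tag{3.2}$$

*Here $\partial_cH$ is the symmetric gradient in $c$, and $v=0$ without noise.*

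Without noise, (2.4) and (3.2) give the efficient variance obtained for smooth functions in [13]. With noise, we claim optimality of the rate only.

### 3.2. Lower bounds and necessary conditions

A *benchmark model* is the following special case of Assumption 3. There is no drift, there are no jumps, and $X_0=0$. The noise, if present, is Gaussian with constant covariance $v$. Finally, $c_t=\chi(\mathsf B_t)$, where $\mathsf B$ is a scalar Brownian motion independent of $W$. The $C^3$ curve $\chi:\mathbb R\to\mathcal C$ is such that $x\mapsto H(\chi(x))$, or $x\mapsto H(\chi(x),v)$ with noise, has a positive derivative and equals $x$ on $I$. In this model $\mathbb P(\Omega_+)=1$.

A benchmark exists for the spot variance if $I\subset(0,\infty)$, and for a correlation if $I\subset(-1,1)$. For the beta $H(c)=c_{12}/c_{11}$ studied in [18], take $\chi_{11}=1$, $\chi_{12}=x$ and $\chi_{22}=1+x^2$.

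An *estimator* is any family of statistics $(\widehat Fg)_{g\in\mathcal G}$. It may depend on $\mathcal G$ and on the model, and it need not be linear in $g$.

**Theorem 4.** *In a benchmark model, under either sampling scheme, there are $\kappa_0>0$ and $n_0$ such that*

$$\mathbb P\big(\|\widehat F-\mathbb F\|_{\mathcal G}\ge\kappa_0R_b(\mathcal G)\big)\ge\kappa_0$$

*for all $n\ge n_0$, all $\mathcal G\subseteq\mathcal B$ and all estimators $\widehat F$.*

Thus $\mathbb F_n$ is rate optimal for all classes simultaneously, including classes that change with $n$.

**Theorem 5.** *Fix a sampling scheme, suppose that a benchmark model exists, and let $\mathcal G\subseteq\mathcal B$.*

*(a) The following are equivalent.*

1. *The set $T_1\mathcal G$ is pregaussian.*
2. *In every model satisfying Assumption 3, $\|\mathbb F_n-\mathbb F\|_{\mathcal G}\to0$ in probability on $\Omega_+$.*
3. *In the benchmark model, some estimators satisfy $\|\widehat F_n-\mathbb F\|_{\mathcal G}\to0$ in probability.*

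*(b) The following are equivalent.*

1. *The set $\mathcal G'$ is pregaussian.*
2. *In every model satisfying Assumption 3, $\delta^{-1/2}(\mathbb F_n-\mathbb F)$ converges stably on $\Omega_+$ to a tight limit in $\ell^\infty(\mathcal G)$.*
3. *In the benchmark model, $\delta^{-1/2}(\widehat F_n-\mathbb F)$ is asymptotically tight in $\ell^\infty(\mathcal G)$ for some estimators $\widehat F_n$.*

### 3.3. Examples and confidence bands

**Proposition 1.** *As $b\to0$, the following subclasses of $\mathcal B$ have the stated exact orders. The last column is for data without noise; with noise, replace $n$ by $\sqrt n$. In the last two rows, $\mathcal G'$ is pregaussian.*

| Class | Order of $R_b$ | Order in $n$ |
|---|---|---|
| All functions with values in $[-1,1]$ | $b^{1/2}$ | $n^{-1/8}$ |
| Indicators $1_{(-\infty,x]}$, $x\in I$, or all monotone functions with values in $[0,1]$ | $b^{3/2}\sqrt{\log(1/b)}$ | $n^{-3/8}\sqrt{\log n}$ |
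| Unit ball of $C^\alpha(\mathbb R)$, $0<\alpha<3/2$ | $b^{\alpha+1/2}$ | $n^{-(2\alpha+1)/8}$ |
| Unit ball of $C^{3/2}(\mathbb R)$ | $b^2\log(1/b)$ | $n^{-1/2}\log n$ |
| Unit ball of $C^\alpha(\mathbb R)$, $\alpha>3/2$ | $b^2$ | $n^{-1/2}$ |
| 1-Lipschitz functions that are convex on $I$ | $b^2$ | $n^{-1/2}$ |

The first row gives convergence in total variation. In our setting, therefore, every uniformly bounded class is Glivenko–Cantelli for $\mathbb F_n$. The second row concerns the occupation time, for which the Donsker question in [18] has a negative answer.

**Corollary 1.** *Let $\mathcal G=\{1_{(-\infty,x]}:x\in I\}$. If, in a benchmark model, $a_n(\widehat F_n-\mathbb F)$ is asymptotically tight in $\ell^\infty(\mathcal G)$ for some estimators and constants $a_n>0$, then $a_nR_b(\mathcal G)\to0$.*

One integration restores a Kolmogorov–Smirnov theorem. Let $g_x(y)=(x-y)^+$, so that $\mathbb Fg_x$ is the occupation time integrated up to level $x$. Let $\hat s_n^2$ be the integral of (3.2) over $[0,1]$, with $\widehat S^{(1)}$ in place of $S$.

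**Corollary 2.** *Suppose that Assumption 3 holds, that $\mathbb P(\Omega_+)=1$, and that $\int_0^1\tau_t^2dt>0$ almost surely. Then, for a standard Brownian motion $W''$,*

$$\frac{\sup_{x\in\mathbb R}|\mathbb F_ng_x-\mathbb Fg_x|}{\delta^{1/2}\,\hat s_n}\ \xrightarrow{\ \mathcal L\ }\ \sup_{t\le1}|W''_t|.$$

The function $x\mapsto\mathbb Fg_x$ determines $\mathbb F$, and the pointwise order of these functions is second-order stochastic dominance. Bands for two periods, combined by the Bonferroni inequality, therefore test equality or dominance of two occupation measures. This permits formal comparisons of betas across periods, of the kind made descriptively in [18].

## 4. Conclusion

For a nondegenerate scalar function of a continuous latent state, the width $R_b(\mathcal G)$ bounds the uniform estimation error over every class. When a benchmark model exists, this width is the optimal rate, and it identifies both the Glivenko–Cantelli and the Donsker classes. Our proofs rely on bounded local time. Vector-valued occupation measures would need a different argument, and volatility jumps and rough volatility are not treated here.

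## 5. Proofs

### 5.1. Preliminaries

We use three standard facts about Gaussian processes; see [7, 24].

**(G1)** Let $X$ and $X'$ be centered Gaussian processes that are linear in their index. If $\operatorname{Var}X\le\operatorname{Var}X'$ on the span of $\mathcal G$, then $\mathbb E\|X\|_{\mathcal G}\le\mathbb E\|X'\|_{\mathcal G}$. In particular, $w(MA)\le\|M\|w(A)$ for a bounded operator $M$. Also, $\sup_A\|\psi\|_2\le2w(A)$, and $\mathbb P(\|X\|_{\mathcal G}\ge\frac12\mathbb E\|X\|_{\mathcal G})$ is bounded below by a positive universal constant.

**(G2)** A set $A$ is pregaussian if and only if, for every $\varepsilon>0$, $A\subseteq A_0+A_1$ with $A_0$ finite and $w(A_1)\le\varepsilon$.

**(G3)** (Talagrand's comparison theorem.) Let $A$ be countable and let $X$ be linear on its span. If $\mathbb P(|X(\psi)|>x)\le2\exp\{-x^2/(2\Lambda^2\|\psi\|_2^2)\}$ on that span, then $\mathbb E\sup_A|X|\le C\Lambda w(A)$, with $C$ universal.

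**Lemma 1.** *(a) Let $M(\psi)$ be the terminal value of a square-integrable martingale that starts at zero, is linear in $\psi$, and either is continuous or has discrete time. Suppose that, on an event $E$, its optional and predictable variations satisfy $[M(\psi)]+\langle M(\psi)\rangle\le\Lambda^2\|\psi\|_2^2$ for all $\psi$ in the span of a countable set $A$. Then $\mathbb E[1_E\sup_A|M|]\le C\Lambda w(A)$.*

*(b) Let $X_j\in[0,1]$ be a finite adapted sequence, and let $\bar X_j$ be the conditional mean of $X_j$ given the past. With probability at least $1-2e^{-x}$,*

$$\sum X_j\le2\sum\bar X_j+x\qquad\text{and}\qquad\sum\bar X_j\le2\sum X_j+2x.$$

*Proof.* (a) We have $\mathbb E\exp\{sM-s^2([M]+\langle M\rangle)/2\}\le1$ for real $s$. In discrete time this is the inequality of Bercu and Touati [2], which follows from $e^{y-y^2/2}\le1+y+y^2/2$. Chernoff's bound shows that $1_EM$ satisfies the hypothesis of (G3).

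(b) By convexity, the partial products of $\exp\{X_j-(e-1)\bar X_j\}$ and of $\exp\{(1-e^{-1})\bar X_j-X_j\}$ are supermartingales. Apply Markov's inequality. □

### 5.2. Proofs for Section 2

Put $t_j=jh$. The block $[t_{j-1},t_j)$ contains seven windows. We index them by their relative positions $\alpha=[u_\alpha,u_\alpha+|\alpha|)\subseteq[0,1)$, and denote their averages by $\widehat S_{j,\alpha}$. By (2.2), the block contributes $h\sum_\alpha\varpi_\alpha g(H(\widehat S_{j,\alpha}))$ to $\widetilde{\mathbb F}_ng$, where $\varpi_\alpha=-2,\ 5/2,\ -1/2$ for $|\alpha|=1,\ 1/2,\ 1/4$. Direct calculation gives

$$\sum_\alpha\varpi_\alpha=1,\qquad\sum_\alpha\frac{\varpi_\alpha}{|\alpha|}=0,\qquad\sum_\alpha\varpi_\alpha\Big(u_\alpha+\frac{|\alpha|}3\Big)=\frac12. \tag{5.1}$$

Define

$$\Gamma_j=1+b^{-1}\Big(\max_\alpha|\widehat S_{j,\alpha}-S_{t_{j-1}}|+\sup_{t_{j-1}\le t\le t_j}\big(|S_t-S_{t_{j-1}}|+|\tilde\sigma_t-\tilde\sigma_{t_{j-1}}|\big)\Big).$$

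Burkholder's inequality gives $\mathbb E_{t_{j-1}}\Gamma_j^q\le C_q$ for all $q$. Hence $\max_j\Gamma_j=o_p(b^{-\iota})$ for every $\iota>0$, and the spot estimates are uniformly consistent. We may therefore modify $H$ away from the range of $S$ so that it is a compactly supported $C^3$ function on the whole space. This changes the estimator only on an event of vanishing probability.

Let $p(z)=(1+z^2)^{-1}$. We repeatedly use

$$p(z+y)\le2p(z)(1+y^2). \tag{5.2}$$

Let $P_s$ denote convolution with the $N(0,s)$ law, and put $\vartheta=1/(kh)\asymp1$.

**Lemma 2.** *Let $t=t_{j-1}$. Let $(S^*,Q)$ be either $(S_{t+uh},\,u\tilde\sigma_t\tilde\sigma_t^\top)$ with $u\in[0,1]$, or*

$$\Big(\widehat S_{j,\alpha},\ (u_\alpha+|\alpha|/3)\tilde\sigma_t\tilde\sigma_t^\top+\vartheta|\alpha|^{-1}\Sigma(S_t)\Big).$$

*Put $s=\nabla H(S_t)^\top Q\nabla H(S_t)$. Then:*

*(a) $\mathbb E_t(S^*-S_t)(S^*-S_t)^\top=b^2Q+O(b^3)$.*

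*(b) If $|f'|+|f''|+|f'''|\le C_0p$, then for all $z$,*

$$\big|\mathbb E_tf\big(z+(H(S^*)-V_t)/b\big)-P_sf(z)\big|\le CC_0\,b\,p(z).$$

*Proof.* Write $O_*(x)$ for a variable whose $L^q$ norm under $\mathbb E_t$ is at most $C_qx$ for every $q$. In both cases,

$$(H(S^*)-V_t)/b=\nabla H(S_t)^\top(S^*-S_t)/b+O_*(b).$$

By (5.2), an $O_*(b)$ error changes the expectation in (b) by at most $CC_0bp(z)$. In the first case, $(S^*-S_t)/b=\tilde\sigma_t(B_{t+uh}-B_t)/b+O_*(b)$, and both claims follow.

In the second case, number the statistics of the block by $i=1,\dots,k$. Let $q_i$ be the fraction of indices in window $\alpha$ that exceed $i$, and let $\bar\zeta_i$ be $\zeta_i$ minus its one-step conditional mean. Since $\delta\asymp b^4$,

$$\frac{S^*-S_t}b=\sum_{i=1}^k\xi_i+O_*(b),\qquad\xi_i=\frac1b\Big(\frac{1_{\{i\in\alpha\}}}{k|\alpha|}\bar\zeta_i+q_i\tilde\sigma_t\Delta_iB\Big).$$

The $\xi_i$ are martingale differences of size $O_*(b)$. By Assumption 2(i), their one-step conditional covariances are $Q_i+O_*(b^3)$, where

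$$Q_i=\frac{1_{\{i\in\alpha\}}\Sigma(S_t)}{hk^2|\alpha|^2}+\frac{q_i^2}k\tilde\sigma_t\tilde\sigma_t^\top,\qquad\sum_iQ_i=Q+O(b^2).$$

As $k\asymp b^{-2}$, this proves (a).

For (b) we use Lindeberg's replacement argument. Put $s_i=\nabla H(S_t)^\top Q_i\nabla H(S_t)$, $f_i=P_{s_{i+1}+\dots+s_k}f$ and $y_i=\nabla H(S_t)^\top\sum_{l\le i}\xi_l$. The functions $f_i$ are $\mathcal F^n_t$-measurable, and their first three derivatives are bounded by $CC_0p$. Expand $f_i(z+y_i)$ and $f_{i-1}(z+y_{i-1})=P_{s_i}f_i(z+y_{i-1})$ to second order around $z+y_{i-1}$. The linear terms have mean zero, the conditional variances differ by $O_*(b^3)$, and $y_{i-1}=O_*(1)$. Hence (5.2) gives

$$|\mathbb E_t[f_i(z+y_i)-f_{i-1}(z+y_{i-1})]|\le CC_0b^3p(z).$$

Sum over $i$ and use $\sum s_i=s+O(b^2)$. □

Fix $\epsilon>0$ and let $\Omega_\epsilon=\{\min_{t\le1}\eta_t^2\ge\epsilon\}$. On this event the density of $\mathbb F$ is bounded by a finite random variable $\ell^*\ge1$. Put $z_j(x)=(V_{t_j}-x)/b$.

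**Lemma 3.** *On $\Omega_\epsilon$, we have $\Lambda_n\equiv\sup_xb\sum_{j=1}^Jp(z_{j-1}(x))\Gamma_j^6=O_p(1)$.*

*Proof.* Cover the range of $V$ by $O(1/b)$ cells $[mb,(m+1)b)$, and let $1_{j,m}$ indicate that $V_{t_{j-1}}$ lies in cell $m$. Since $p$ is summable over unit intervals, it suffices to prove that $\max_mb\sum_j1_{j,m}\Gamma_j^6=O_p(1)$. We apply Lemma 1(b) with $x=2\log(1/b)$, so that it holds for all cells with probability tending to one.

Choose $C_1$ so that $\{\Gamma_j\le C_1\}$ has conditional probability at least $1/2$. A block with $1_{j,m}=1$ and $\Gamma_j\le C_1$ is spent within $Cb$ of $mb$. Therefore

$$h\sum_j1_{j,m}1_{\{\Gamma_j\le C_1\}}\le C\ell^*b.$$

The second inequality of Lemma 1(b) now gives $\max_m\sum_j1_{j,m}\le C\ell^*/b$. The first inequality, applied to $1_{j,m}(b^{1/2}\Gamma_j^6\wedge1)$, gives

$$\sum_j1_{j,m}(\Gamma_j^6\wedge b^{-1/2})\le C\sum_j1_{j,m}+2b^{-1/2}\log(1/b).$$

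Finally, $\max_j\Gamma_j^6\le b^{-1/2}$ with probability tending to one. □

**Proof of Theorem 1.** Since $\Omega_\epsilon\uparrow\Omega_+$ as $\epsilon\downarrow0$, it suffices to work on $\Omega_\epsilon$. There both measures have bounded, compactly supported densities. By separability of $L^1_{\rm loc}$, we may take $\mathcal G$ countable. Put $\psi=T_bg$ and $\bar g=K_b*g$, so that

$$(\mathbb F_n-\mathbb F)g=\mathbb F(\bar g-g)+(\widetilde{\mathbb F}_n-\mathbb F)\bar g.$$

We write each term on the right as a martingale, linear in $\psi$, plus a remainder. The variations of the martingale will be at most $O_p(1)\|\psi\|_2^2$, and the remainder at most $O_p(1)\|\psi\|_2$. The $O_p(1)$ factors will not depend on $g$. The theorem then follows from Lemma 1(a) and (G1), applied on an event where these factors are bounded.

*Step 1: the smoothing error.* Let $\varphi(x)=\int_{-\infty}^x(\bar g-g)$. Since $K$ is even, $\varphi$ is a Lipschitz function supported within $b$ of $I$. Its Fourier transform is $\xi^{-2}(1-\widehat K(b\xi))\widehat{g'}(\xi)$. Because $|1-\widehat K(\xi)|/\xi^2\le C/(1+\xi^2)$, (2.3) gives $\|\varphi\|_2\le C\|\psi\|_2$. The primitive $\Phi(x)=\int_{-\infty}^x\varphi$ satisfies $\|\Phi\|_\infty\le C\|\psi\|_2$.

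Let $\rho_t$ be a smooth function of $\eta_t^2$ that equals $2/\eta_t^2$ when $\eta_t^2\ge\epsilon$. It is a bounded continuous Itô semimartingale with bounded coefficients. The Itô–Tanaka formula gives $d\Phi(V)=\varphi(V)dV+\frac12\varphi'(V)\eta^2dt$. Integrating by parts, we obtain on $\Omega_\epsilon$

$$\mathbb F(\bar g-g)=\big[\rho\Phi(V)\big]_0^1-\int_0^1\Phi(V)\,d\rho-\int_0^1\varphi(V)\,d\langle\rho,V\rangle-\int_0^1\rho\,\varphi(V)\,dV.$$

We have $\int_0^1\varphi(V_t)^2dt\le\ell^*\|\varphi\|_2^2$. Hence the martingale part has variation at most $C\ell^*\|\psi\|_2^2$, and the other terms are at most $C\sqrt{\ell^*}\|\psi\|_2$.

*Step 2: block representation.* By (2.3), $g'=b^{-2}\psi-\psi''$, and so $\bar g'=h^{-1}(K-K'')_b*\psi$. With $\kappa(z)=\int_{-\infty}^z(K-K'')$, this gives

$$(\widetilde{\mathbb F}_n-\mathbb F)\bar g=\int\psi(x)\Big(\sum_{j=1}^JD_j(x)+D_*(x)\Big)dx,$$

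where

$$D_j(x)=\sum_\alpha\varpi_\alpha\,\kappa\Big(\frac{H(\widehat S_{j,\alpha})-x}b\Big)-\int_0^1\kappa\Big(\frac{V_{t_{j-1}+uh}-x}b\Big)du.$$

The term $D_*$ comes from $[Jh,1]$. It is bounded by a constant and vanishes outside a fixed compact set. Since the weights sum to one, (5.2) gives $|D_j(x)|\le Cp(z_{j-1}(x))\Gamma_j^3$.

*Step 3: a Poisson equation.* For $\theta\in[\epsilon,C]\times[0,C]$, set

$$s_\alpha(\theta)=(u_\alpha+|\alpha|/3)\theta_1+\vartheta\theta_2/|\alpha|,\qquad f_\theta=\sum_\alpha\varpi_\alpha P_{s_\alpha(\theta)}\kappa-\int_0^1P_{u\theta_1}\kappa\,du.$$

The Fourier transform of $f_\theta$ is $\widehat{\kappa'}(\xi)\,m_\theta(\xi)/(i\xi)$, where

$$m_\theta(\xi)=\sum_\alpha\varpi_\alpha e^{-s_\alpha(\theta)\xi^2/2}-\int_0^1e^{-u\theta_1\xi^2/2}du.$$

By (5.1), $m_\theta(\xi)=O(\xi^4)$ at zero. Therefore $m_\theta(\xi)/\{i\xi(1-e^{-\theta_1\xi^2/2})\}$ is smooth in $(\xi,\theta)$, with derivatives of polynomial growth. Multiply this function by the Schwartz function $\widehat{\kappa'}$ and invert the Fourier transform. We obtain $\phi_\theta$ such that

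$$\phi_\theta-P_{\theta_1}\phi_\theta=f_\theta. \tag{5.3}$$

Both $\phi_\theta$ and $\partial_\theta\phi_\theta$ are bounded in the Schwartz space, uniformly in $\theta$ and $n$.

*Step 4: the martingale.* Put $\theta(j)=(\eta_{t_j}^2\vee\epsilon,\tau_{t_j}^2)$ and $\phi_j(x)=\phi_{\theta(j)}(z_j(x))$. We have $|\theta(j)-\theta(j-1)|\le Cb\Gamma_j$. Replacing $\theta(j)$ by $\theta(j-1)$ thus changes $\mathbb E_{t_{j-1}}\phi_j$ by $O(bp(z_{j-1}))$. On $\{\eta_{t_{j-1}}^2\ge\epsilon\}$, Lemma 2(b) and (5.3) now give

$$\mathbb E_{t_{j-1}}[D_j+\phi_j]=\phi_{j-1}+O(b\,p(z_{j-1})).$$

Let $d_j=D_j+\phi_j-\mathbb E_{t_{j-1}}[D_j+\phi_j]$. Summing over $j$, we get on $\Omega_\epsilon$

$$\sum_jD_j=\sum_jd_j+\phi_0-\phi_J+O\Big(b\sum_jp(z_{j-1})\Big).$$

Since $\int p(z_j(x))dx=\pi b$, the function $b\sum_jp(z_{j-1})$ has integral at most $\pi$. It is bounded by $\Lambda_n$, so its $L^2$ norm is $O_p(1)$. The $L^2$ norms of $\phi_0$, $\phi_J$ and $D_*$ are bounded. These terms therefore contribute at most $O_p(1)\|\psi\|_2$.

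What remains is the martingale $M(\psi)=\sum_j\int\psi d_j$. We have $|d_j|\le Cp(z_{j-1})\Gamma_j^3$. By the Cauchy–Schwarz inequality,

$$\Big(\int\psi d_j\Big)^2\le C\,b\,\Gamma_j^6\int\psi(x)^2p(z_{j-1}(x))\,dx.$$

As $\mathbb E_{t_{j-1}}\Gamma_j^6\le C\le C\Gamma_j^6$, it follows that $[M(\psi)]+\langle M(\psi)\rangle\le C\Lambda_n\|\psi\|_2^2$. Lemma 3 completes the proof. □

**Proof of Theorem 2.** *Step 1: smooth functions.* Let $g\in\mathcal B\cap C^\infty$. The moment conditions on $K$ give $K_b*g-g=O(b^3)$, and $[Jh,1]$ contributes $O_p(hb)$ to the error. Both terms are $o_p(\delta^{1/2})$.

In block $j$, expand $\Psi=g\circ H$ around $S_{t_{j-1}}$. The cubic remainders sum to $O_p(b^3)$. The quadratic term of the block error has conditional $L^2$ norm $O(hb^2)$. By Lemma 2(a) and (5.1), its conditional mean is $O(hb^3)$. The quadratic terms thus also sum to $O_p(b^3)$.

Since $\sum_\alpha\varpi_\alpha\widehat S_{j,\alpha}$ is the block average of the $Z_i$, the linear term is

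$$\nabla\Psi(S_{t_{j-1}})^\top\sum_{i\text{ in block }j}\Big(\delta\zeta_i-\int_{(i-1)\delta}^{i\delta}(S_t-S_{(i-1)\delta})\,dt\Big).$$

Each integral has conditional mean $O(\delta^2)$ and conditional $L^2$ norm $O(\delta^{3/2})$, so the integrals contribute $O_p(\delta)$ in total.

By Assumption 2(ii), we may center the $\zeta_i$. We may then replace $\nabla\Psi(S_{t_{j-1}})$ by the left-endpoint approximation of $\nabla\Psi(S)$ on a fixed partition. By martingale orthogonality and the continuity of $S$, the normalized $L^2$ error vanishes as $n\to\infty$ and then the mesh tends to zero. Assumption 2(ii) now yields the stable limit

$$\int_0^1g'(V_t)\nabla H(S_t)^\top\Sigma(S_t)^{1/2}dW'_t,$$

jointly for finitely many $g$. Its conditional covariance is (2.4).

*Step 2: general classes.* Fix $\varepsilon>0$. By (G2) and the density of smooth compactly supported functions in $L^2(I)$, there is a map $g\mapsto g^\varepsilon\in\mathcal B\cap C^\infty$ with finite range such that $w(\{(g-g^\varepsilon)':g\in\mathcal G\})\le\varepsilon$. By (2.3) and (G1), $R_b(\{g-g^\varepsilon:g\in\mathcal G\})\le b^2\varepsilon$. Theorem 1 gives, on $\Omega_+$,

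$$\delta^{-1/2}\sup_{g\in\mathcal G}|(\mathbb F_n-\mathbb F)(g-g^\varepsilon)|=\varepsilon\,O_p(1),$$

uniformly in $\varepsilon$. By (G1), $\mathbb E[\sup_g|\mathbb G(g-g^\varepsilon)|\,|\,\mathcal F]\le\varepsilon\|\lambda\|_\infty^{1/2}$. Apply Step 1 to the finitely many functions $g^\varepsilon$, and let $\varepsilon\to0$. This proves the convergence and the tightness of the limit. □

### 5.3. Proof for Section 3.1

**Proof of Theorem 3.** *Step 1: localization.* Let $T$ be a stopping time before which the coefficients are bounded and $S$ stays in a compact set. After $T$, set $\tilde a=0$ and freeze $\tilde\sigma$. Apply to the resulting process a smooth map with bounded derivatives that is the identity near that compact set and has compact range in the convex set $\mathcal S$. The new state satisfies Assumption 1 and agrees with $S$ before $T$.

By the usual localization [12, Section 4.4.1], we may also assume that $a$ is bounded and that $|\varsigma(t,x)|^r\le D(x)$, with $D$ bounded and $\nu$-integrable. It remains to verify Assumption 2 for $\mathcal F^n_t=\mathcal F_t\vee\sigma(e_l:l\le nt)$.

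*Step 2: jumps.* Put $t=(i-1)\delta$, and let $\omega(s)$ be the step function on $(t,t+\delta]$ with values $\omega_1,\dots,\omega_N$. Without noise, take $\omega=1$ and omit all noise terms. Summation by parts gives $\bar Y_i=G_i+J_i$, where $J_i$ is the contribution of the jumps and

$$G_i=\delta^{-1/2}\int_t^{t+\delta}\omega(s)(a_sds+c_s^{1/2}dW_s)+\sum_{l=1}^N\bar\omega_l\,v_{t+l/n}^{1/2}e_{(i-1)N+l}.$$

Here $\bar\omega_l=\delta^{-1/2}(\omega_l-\omega_{l+1})$, and

$$\int_t^{t+\delta}\omega^2=\delta,\qquad|\bar\omega_l|\le C\delta^{1/2},\qquad\sum_l\bar\omega_l^2=4n\sin^2\frac\pi{2N}=\pi^2+O(\delta).$$

Let $u=\log n\ge2$ and $\varrho_i=\bar Y_i\bar Y_i^\top1_{\{|\bar Y_i|\le u\}}-G_iG_i^\top$. Treating the cases $|G_i|>u/2$ and $|J_i|>1$ separately, we find

$$|\varrho_i|\le Cu^2(|J_i|\wedge1)+C|G_i|^21_{\{|G_i|>u/2\}}.$$

Subadditivity of $|x|^r$ gives $\mathbb E_t|J_i|^r\le C\delta^{1-r/2}$. All conditional moments of $G_i$ are bounded. The conditional probability of $\{|G_i|>u/2\}$ is smaller than any power of $\delta$. For the Brownian part, this is the exponential martingale inequality. For the noise part, the Fuk–Nagaev inequality [8], applied given $\mathcal F$, gives the bound $C_q\sum_l|\bar\omega_l|^q+Ce^{-u^2/C_q}$ for every $q>2$. Consequently,

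$$\mathbb E_t|\varrho_i|^q\le C_qu^{2q}\delta^{1-r/2}=o(\delta^{1/2})\qquad\text{for each }q\ge1. \tag{5.4}$$

*Step 3: moments.* The statistic $\hat v_i$ has bounded conditional moments. Its conditional mean is $v_t+O(\delta)$. Since the differenced noise is 1-dependent given $\mathcal F$, also $\mathbb E_t|\hat v_i-v_t|^2\le C\delta$.

In the cross term between the drift and the stochastic integral in $G_iG_i^\top$, we may replace $a_s$ by $a_s-a_t$ without changing the conditional mean. Hence

$$|\mathbb E_tG_iG_i^\top-c_t-\pi^2v_t|\le C\delta+C\Big(\mathbb E_t\int_t^{t+\delta}|a_s-a_t|^2ds\Big)^{1/2}.$$

As $a$ is bounded and càdlàg, these bounds and (5.4) give the moment bound and both bias conditions of Assumption 2.

Let $U_i=\delta^{-1/2}\int_t^{t+\delta}\omega\,dW$, $U_i'=\sum_l\bar\omega_le_{(i-1)N+l}$ and $G_i^0=c_t^{1/2}U_i+v_t^{1/2}U_i'$. Put $\zeta_i^0=(G_i^0G_i^{0\top}-\mathbb E_tG_i^0G_i^{0\top},\,0)$. The conditional $L^q$ norms of $G_i-G_i^0$ are $O(\delta^{1/2})$, so

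$$\mathbb E_t|\zeta_i-\zeta_i^0|^2\le C\delta^{1/2}. \tag{5.5}$$

By the symmetry of $B$ and the independence of the $e_l$, we have $\mathbb E_t\zeta_i^0\Delta_iB^\top=0$. The fourth cumulants of $U_i'$ are $O(\delta)$. The conditional covariance of $\zeta_i^0$ is therefore $\Sigma(S_t)+O(\delta)$, where $\Sigma(c,v)$ is the covariance of $(GG^\top,0)$ for $G\sim N(0,c+\pi^2v)$. With (5.5), this proves Assumption 2(i) and formula (3.2).

*Step 4: stable convergence.* The centered outer products of $(U_i,U_i')$ are i.i.d. in $i$, have bounded moments, and are uncorrelated with $W$. By the central limit theorem, their normalized partial sums converge, jointly with $W$, to a Brownian motion independent of $W$. The convergence is thus $\sigma(W)$-stable. It is $\mathcal F$-stable because the sums depend only on $W$ and $(e_l)$, and $(e_l)$ is independent of $\mathcal F$.

Each $\zeta_i^0$ is a linear function of the corresponding centered product, with coefficients continuous in $S_{(i-1)\delta}$. Approximating these coefficients by step processes gives the required limit for $\zeta^0_i$. The bias bound and (5.5) transfer it to $\zeta_i$. □

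### 5.4. Proofs for Section 3.2

Auxiliary symbols are redefined in this subsection. In the benchmark model, $g(V_t)=g(\mathsf B_t)$ for $g\in\mathcal B$. Put $z_s=\mathsf B_{sh}/b$, which is a standard Brownian motion, and $u(y)=g(by)$. Then

$$\mathbb Fg=h\int_0^{1/h}u(z_s)\,ds,\qquad\|T_bg\|_2^2=b^3\|T_1u\|_2^2. \tag{5.6}$$

For $m\in\mathbb Z$ let $I_m=[m,m+2]$. Let $\mathcal M$ be the set of the $O(1/b)$ indices for which $I_m$ meets $I/b$. Let $U$ be a primitive of $u$, and let $[u]_m$ be the $L^2(I_m)$ distance from $U$ to the affine functions. This distance vanishes for $m\notin\mathcal M$.

**Lemma 4.** *With universal constants, $\sum_m[u]_m^2\asymp\|T_1u\|_2^2$.*

*Proof.* Put $\psi=T_1u$. Then $\psi=\mathcal E*U-U$ and $(\mathcal E*U)''=\psi$. Taylor's formula gives $[u]_m\le C\|\psi\|_{L^2(I_m)}$, which proves one inequality.

Conversely, let $A_m$ be the best affine approximation to $U$ on $I_m$. On $I_m\cap I_{m+1}$, the affine function $A_{m+1}-A_m$ has $L^2$ norm at most $[u]_m+[u]_{m+1}$. Let $F=\sum_m\pi_mA_m$, where the smooth partition of unity $(\pi_m)$ consists of translates of one function and $\pi_m$ is supported in $I_m$. Then

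$$\|U-F\|_2^2+\|F''\|_2^2\le C\sum_m[u]_m^2.$$

The claim follows from $\psi=\mathcal E*(U-F)-(U-F)+\mathcal E*F''$. □

Let $\rho\ge4$ be an integer, to be chosen later, and put $L=20\rho^2+2$. Divide time into blocks of length $Lh$, which is length $L$ for $z$. Their endpoints are sampling times.

We give the statistician, in addition to the data, the values of $X$ at the block endpoints. The *block data* $\mathcal D$ consist of the observations in the block and the terminal value of $X$, all minus the initial value of $X$. Given $\mathsf B$, they are independent across blocks, and each has a centered Gaussian law determined by the path in its own block.

**Lemma 5.** *Let $m\in\mathcal M$. For any two block paths of $z$ that stay in $[m-2,m+4]$, the Kullback–Leibler divergence between the laws of $\mathcal D$ is at most a constant $C_L$, for all large $n$.*

*Proof.* Let $\mathbf C_1$ and $\mathbf C_2$ be the covariance matrices of the efficient prices in the block, relative to their initial value. Let $\mathbf N$ be the noise covariance. Since the terminal price is revealed, we treat the last observation as noiseless. The two volatility paths differ by $O(b)$ within a fixed compact subset of $\mathcal C$, so $\pm(\mathbf C_1-\mathbf C_2)\preceq Cb\,\mathbf C_2$. The Gaussian formula bounds the divergence by

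$$C\big\|(\mathbf C_2+\mathbf N)^{-1/2}(\mathbf C_1-\mathbf C_2)(\mathbf C_2+\mathbf N)^{-1/2}\big\|_{\rm HS}^2\le Cb^2\operatorname{tr}\big[\mathbf C_2(\mathbf C_2+\mathbf N)^{-1}\big].$$

Without noise, the trace is $dLhn\asymp Lb^{-2}$.

With noise, restoring the noise in the last observation changes the trace by at most $d$. By comparison with the covariance matrix of a random walk, the $i$th largest eigenvalue of $\mathbf C_2$ is at most $CL^2h^2n/i^2$. The trace is therefore at most

$$d+C\sum_i\big(1\wedge L^2h^2n/i^2\big)\le CLh\sqrt n\asymp Lb^{-2}.\qquad\square$$

On $I_m$, write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. Let $\phi(y)=\sin(\pi(y-m)/2)$, which has norm one. A Brownian bridge on $I_m$ with zero endpoints is the sum of a Gaussian multiple of $\phi$ and an independent Gaussian process $\gamma^*$ orthogonal to $\phi$. Put

$$A=\{\|\gamma^*\|_\infty\le\rho/10\},\qquad q=\mathbb P(A^c).$$

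Then $q>0$, and $q\to0$ as $\rho\to\infty$.

The *record* of a block consists of the terminal value $z_L$, the occupation measure of $z$ over the block, and $\mathcal D$. The next lemma finds a component of the occupation measure whose sign the data do not reveal.

**Lemma 6.** *There is $p_0\in(0,1)$ such that the following holds for large $n$, all $m\in\mathcal M$ and all starting points in $(m-1,m]$. The law of the record dominates $p_0$ times the law of a triple*

$$\big(z_L,\ \mu^0+2f\beta1_{I_m}dy,\ \mathcal D\big),\qquad\beta=\gamma-\frac{\langle\gamma,f\rangle}{\langle\phi,f\rangle}\,\phi, \tag{5.7}$$

*with these properties:*

*(i) $z_L$, $f$ and $\gamma$ are independent, and $\gamma$ has the law of $\gamma^*$ given $A$;*

*(ii) $\rho\le f\le\rho+2$ and $|f'|\le3$ on $I_m$;*

*(iii) the conditional law of $(\mu^0,\mathcal D)$ given $(z_L,f,\gamma)$ is unchanged when $\gamma$ is replaced by $-\gamma$.*

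*Proof.* Constants here may depend on $\rho$. Cut the Brownian path at its hitting times of $m$ and of $m+3$. We first construct a path law that is bounded by a constant times the true one.

*Step 1: the first piece.* Condition the first piece to last at most one time unit and to stay above $m-2$. This event has probability bounded below.

*Step 2: the middle piece.* Let $\ell$ be its occupation density. By the Ray–Knight theorem [23, Section VI.52], $y\mapsto\ell(m+3-y)$ is a Markov process. It is a squared Bessel process of dimension 2, started at zero, on $[0,3]$, and of dimension 0 afterwards.

Draw $\ell$ off the interior of $I_m$ from its true law, conditioned on the following event of positive probability: $\sqrt\ell\in[\rho,\rho+1]$ at both ends of $I_m$, $\ell\le4\rho^2$ off $I_m$, and $\ell=0$ below $m-2$.

Given these values, the true law of $\sqrt\ell$ on $I_m$ is a two-dimensional Bessel bridge. By Girsanov's theorem, its density relative to the Brownian bridge with the same endpoints is proportional to $1_{\{x>0\}}\exp(\frac18\int x^{-2})$ at the path $x$. The normalizing constant is positive and continuous in the endpoints. The density is therefore bounded below on positive paths.

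Let $f_0$ be the affine interpolation of the two endpoint values of $\sqrt\ell$. Independently, draw $\theta$ uniformly on $[0,1]$ and $\gamma$ as in (i). Set $f=f_0+\theta\phi$, which satisfies (ii), and define $\beta$ by (5.7). Then

$$f+\beta=f_0+s(\theta)\phi+\gamma,\qquad s(\theta)=\theta-\frac{\langle\gamma,f_0\rangle}{\langle\phi,f_0\rangle+\theta}.$$

We have $\langle\phi,f_0\rangle\ge\rho$ and $|\langle\gamma,f_0\rangle|\le\rho^2/4$. Hence $s'\in[3/4,5/4]$, $|s|\le\rho$ and $\rho/2\le f+\beta\le2\rho$. Given $\gamma$, the variable $s(\theta)$ thus has a bounded density on a bounded set. It follows that the law of $f+\beta$ is bounded by a constant times the Brownian bridge law, and hence by a constant times the Bessel bridge law.

Set $\ell=(f+\beta)^2$ on $I_m$, and draw the middle piece from its true conditional law given $\ell$. It stays in $[m-2,m+3]$ and lasts $\int\ell\le20\rho^2$. Since $\langle f,\beta\rangle=0$, this duration is an even function of $\gamma$.

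*Step 3: the last piece.* The remaining time lies in $[1,L]$. Draw $z_L$ uniformly on $[m,m+1]$, independently of everything so far. Complete the path by a Brownian bridge conditioned to stay in $[m-2,m+4]$. Both choices have bounded densities relative to the true conditional laws.

Let $\Theta$ consist of the first and last pieces, $\theta$, and $\ell$ off the interior of $I_m$. Since the duration is even in $\gamma$, so is the conditional law of $\Theta$ given $\gamma$. On $I_m$ we have $\ell=f^2+\beta^2+2f\beta$. The occupation measure therefore has the form in (5.7), where $\mu^0$ is a function of $(\Theta,\gamma)$ that is even in $\gamma$.

*Step 4: the data.* Generate $\mathcal D$ from the path, and let $Q_{\Theta,\gamma}$ be its conditional law given $(\Theta,\gamma)$. This is a mixture over paths in $[m-2,m+4]$. By Lemma 5 and convexity, its divergence from $Q_{\Theta,-\gamma}$ is at most $C_L$. By the Bretagnolle–Huber inequality [25, Lemma 2.6], $Q_{\Theta,\gamma}\wedge Q_{\Theta,-\gamma}$ has mass at least $e^{-C_L}/2$.

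Draw $\mathcal D$ instead from this minimum, normalized to have mass one. This law is even in $\gamma$ and is at most $2e^{C_L}Q_{\Theta,\gamma}$. The resulting triple satisfies (i)–(iii), and its law is bounded by a constant times the law of the record. □

**Proof of Theorem 4.** The width $R_b(\mathcal G)$ is the supremum of the widths of the finite subclasses of $\mathcal G$. It therefore suffices to treat finite $\mathcal G$ with $R_b(\mathcal G)>0$.

*Step 1: splitting.* Generate the records one block at a time. If a block starts in $(m-1,m]$ with $m\in\mathcal M$, toss an independent coin with success probability $p_0$. On success, call the block *marked for $m$* and draw its record from (5.7). On failure, draw it from the residual law. Generate all other blocks, and the final incomplete block, from their true laws. This reproduces the joint law of $\mathbb F$ and the data.

Let $\mathcal H$ be generated by the values of $z$ at the block endpoints, the coins, and the functions $f$. By Lemma 6(i), given $\mathcal H$, the variables $\gamma$ of the marked blocks are independent, each with the law of $\gamma^*$ given $A$.

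*Step 2: counting marked blocks.* Let $E\in\mathcal H$ be the event that each $m\in\mathcal M$ has at least $M=\lfloor\kappa_1/b\rfloor$ marked blocks. We claim that $\liminf_n\mathbb P(E)>0$ for some $\kappa_1>0$.

With positive probability, the local time of $\mathsf B$ at time $1/2$ exceeds a fixed $\kappa_2>0$ on a neighborhood of $I$. On this event, during the blocks that cover $[0,1/2]$, the process $z$ spends at least $\kappa_2/b$ in each cell $(m-1,m]$ with $m\in\mathcal M$.

The Brownian transition density at time $s\le L$ is at most $\sqrt{L/s}$ times the density at time $L$. Hence, given the past of $z$, the expected fraction of a block spent in a cell is at most twice the probability that the block ends in that cell. Now apply Lemma 1(b), with $x=2\log(1/b)$, successively to these fractions, to the indicators that a block ends in the cell, and to the indicators that a block is marked for $m$. The exceptional probability, summed over $m$, is $O(b)$. Outside it, each $m$ has at least $p_0\kappa_2/(CLb)-C\log(1/b)$ marked blocks. This proves the claim.

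*Step 3: symmetry.* On $E$, select the first $M$ marked blocks for each $m\in\mathcal M$. Write $\mathbb F=\mathbb F^0+\mathbb S$, where

$$\mathbb Sg=2h\sum_{\text{selected blocks}}\int_{I_m}f\beta u.$$

By Lemma 6(iii), changing the signs of all selected $\gamma$ shows that $(\text{data},\mathbb F^0,\mathbb S)$ and $(\text{data},\mathbb F^0,-\mathbb S)$ have the same law given $\mathcal H$. Moreover,

$$2\|\mathbb S\|_{\mathcal G}\le\|\widehat F-\mathbb F^0-\mathbb S\|_{\mathcal G}+\|\widehat F-\mathbb F^0+\mathbb S\|_{\mathcal G}.$$

For every estimator and every $x$, it follows that

$$\mathbb P(\|\widehat F-\mathbb F\|_{\mathcal G}\ge x)\ge\tfrac12\,\mathbb P(E\cap\{\|\mathbb S\|_{\mathcal G}\ge x\}). \tag{5.8}$$

*Step 4: the Gaussian version.* From now on we condition on $\mathcal H$ and work on $E$. All constants in this step and the next are universal; in particular, they do not depend on $\rho$.

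Define $\mathbb S^*$ like $\mathbb S$, using independent unconditioned copies of $\gamma^*$. The integral for one block becomes $\langle\gamma^*,f(u-\bar u)\rangle$, where $\bar u=\langle f\phi,u\rangle/\langle f,\phi\rangle$. Since $f(u-\bar u)$ is orthogonal to $\phi$, we may replace $\gamma^*$ by the full Brownian bridge. The variance is thus $\|f(u-\bar u)\|_{-1}^2$, where

$$\|F\|_{-1}=\sup\{\langle F,G\rangle:G\in H_0^1(I_m),\ \|G'\|_2\le1\}.$$

By Lemma 6(ii), multiplication by $f/\rho$ and by $\rho/f$ are uniformly bounded operators on $H_0^1(I_m)$. Also, $f\phi/\langle f,\phi\rangle$ is bounded in $H_0^1(I_m)$, so $|\bar u-x|\le C\|u-x\|_{-1}$ for every constant $x$. Therefore

$$\|f(u-\bar u)\|_{-1}\asymp\rho\inf_{x\in\mathbb R}\|u-x\|_{-1}=\rho\,[u]_m.$$

Put $\Lambda^2=\rho^2Mb$. Lemma 4 and (5.6) give, for every $g\in\mathcal B$,

$$\operatorname{Var}(\mathbb S^*g)\asymp h^2\rho^2M\sum_m[u]_m^2\asymp\Lambda^2\|T_bg\|_2^2.$$

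By (G1), there is a universal $\kappa_*>0$ such that

$$\mathbb P\big(\|\mathbb S^*\|_{\mathcal G}\ge\kappa_*\Lambda R_b(\mathcal G)\,\big|\,\mathcal H\big)\ge\kappa_*. \tag{5.9}$$

*Step 5: removing the conditioning.* Couple $\mathbb S$ and $\mathbb S^*$ as follows. If $A$ holds for a block, set $\gamma=\gamma^*$. Otherwise call the block *bad* and draw $\gamma$ independently. By a binomial tail bound, with probability $1-o(1)$ each $m$ has at most $2qM$ bad blocks. Condition on such a set of bad blocks, and assume $q\le1/2$.

If $\xi\sim N(0,s^2)$ is conditioned on an event of probability at least $q$, then the conditional mean of $\exp(\xi^2/4s^2)$ is at most $\sqrt2/q$. By Jensen's inequality, its subgaussian norm is at most $Cs\sqrt{\log(2/q)}$.

Both $A$ and $A^c$ are symmetric. Thus $(\mathbb S-\mathbb S^*)g$ is a sum of independent centered variables of this kind, two for each bad block. Its squared subgaussian norm is at most

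$$C\log(2/q)\,qMh^2\rho^2\sum_m[u]_m^2\le Cq\log(2/q)\,\Lambda^2\|T_bg\|_2^2.$$

By (G3), the conditional mean of $\|\mathbb S-\mathbb S^*\|_{\mathcal G}$ is at most $C\sqrt{q\log(2/q)}\,\Lambda R_b(\mathcal G)$.

Because $C$ and $\kappa_*$ are universal, we can fix $\rho$ so large that Markov's inequality and (5.9) give, for large $n$,

$$\mathbb P\big(\|\mathbb S\|_{\mathcal G}\ge\kappa_*\Lambda R_b(\mathcal G)/2\,\big|\,\mathcal H\big)\ge\kappa_*/2\qquad\text{on }E.$$

Since $\Lambda^2\to\rho^2\kappa_1>0$, the theorem follows from (5.8) and Step 2. □

**Proof of Theorem 5.** (a) By Theorems 3 and 4, statements 2 and 3 are each equivalent to $R_b(\mathcal G)\to0$. For $b\le1$, (2.3) gives $T_b=M_bT_1$, where

$$M_b\psi=\psi-(1-b^2)\,\mathcal E_b*\psi.$$

The Fourier multiplier of $M_b$ lies in $[b^2,1]$ and tends to zero pointwise. If $T_1\mathcal G$ is pregaussian, (G1) and (G2) therefore give $R_b(\mathcal G)\to0$.

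Conversely, suppose that $R_b(\mathcal G)\to0$. Then $w(T_1\mathcal G)\le b^{-2}R_b(\mathcal G)<\infty$ for some $b$. On each component of $\mathbb R\setminus I$, the function $T_1g$ is a multiple of a fixed exponential. Convolution with $\mathcal E_b$ is Hilbert–Schmidt on $L^2(I)$, so it is compact on the closure of $T_1\mathcal B$. Finite-rank approximation, (G1) and (G2) show that $\mathcal E_b*T_1\mathcal G$ is pregaussian. Since

$$T_1\mathcal G\subseteq(1-b^2)\,\mathcal E_b*T_1\mathcal G+T_b\mathcal G,$$

(G2) shows that $T_1\mathcal G$ is pregaussian.

(b) Statement 1 implies 2 by Theorem 3, and 2 implies 3. Assume 3. Theorem 4, applied to a single $g$, shows that $b^{-2}\|T_bg\|_2$ is bounded. By (2.3) and Fatou's lemma, $g'\in L^2$. Hence $b^{-2}T_bg\to g'$ in $L^2$.

Fix $\varepsilon>0$. By asymptotic tightness [27, Theorem 1.5.6], $\mathcal G$ has a finite partition with the following property. For large $n$, the largest oscillation of $\delta^{-1/2}(\widehat F_n-\mathbb F)$ within a cell exceeds $\varepsilon$ with probability less than $\kappa_0$.

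Let $\mathcal G_\varepsilon$ consist of the differences $g_1-g_2$ of functions in a common cell. Choose one representation of each difference, and estimate it by $\widehat F_ng_1-\widehat F_ng_2$. Theorem 4 then forces

$$\kappa_0\,\delta^{-1/2}R_b(\mathcal G_\varepsilon)\le\varepsilon\qquad\text{for large }n. \tag{5.10}$$

Passing to the limit on finite subclasses gives $w(\mathcal G_\varepsilon')\le\liminf b^{-2}R_b(\mathcal G_\varepsilon)\le C\varepsilon$. The set $\mathcal G'$ is contained in the sum of $\mathcal G'_\varepsilon$ and a finite set, so it is pregaussian by (G2). □

### 5.5. Proofs for Section 3.3

**Proof of Proposition 1.** *Monotone functions.* We have $T_b1_{(-\infty,x]}=-b^2\mathcal E_b(\cdot-x)$. The $L^2$ norm of this function is $b^{3/2}/2$, and

$$\|T_b1_{(-\infty,x]}-T_b1_{(-\infty,y]}\|_2\asymp b^{3/2}\big(1\wedge|x-y|/b\big). \tag{5.11}$$

The inequalities of Dudley and Sudakov give the order $b^{3/2}\sqrt{\log(1/b)}$. Up to signs and constants, monotone functions with values in $[0,1]$ are mixtures of these indicators with total mass at most one. They therefore have the same width.

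*Bounded and Hölder functions.* Treat the first row as the case $\alpha=0$. For the upper bounds we may assume $\alpha<2$. Subtracting a constant and a bounded multiple of a fixed smooth step, at a cost $O(b^2)$, we may assume that $g$ is supported in $I$.

Expand $g$ in a compactly supported $C^2$ orthonormal wavelet basis $(\Psi_{jl})$. The coarse terms contribute $O(b^2)$. At level $j$ there are $O(2^j)$ nonzero coefficients, each of size $O(2^{-j(\alpha+1/2)})$. By (2.3), $\|T_b\Psi_{jl}\|_2\asymp b^22^j\wedge2^{-j}$. Hence

$$R_b(\mathcal G)\le Cb^2+C\sum_{j\ge0}2^{j(1/2-\alpha)}\big(b^22^j\wedge2^{-j}\big),$$

which gives the stated upper bounds.

For the lower bounds, use the wavelets supported in $I$. Take coefficients equal to a small multiple of $2^{-j(\alpha+1/2)}$, with the signs of $\mathbb W(T_b\Psi_{jl})$. For $\alpha<3/2$, a single level with $2^j\asymp1/b$ suffices. For $\alpha=3/2$, use all levels with $2^j\le1/b$; the sum lies in the class by the wavelet characterization of $C^{3/2}$. For $\alpha>3/2$, any nonconstant member gives the order $b^2$.

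When $3/2<\alpha<2$, the derivatives of the tails above level $j_0$ have width at most $C\sum_{j>j_0}2^{j(3/2-\alpha)}$, which tends to zero. Hence $\mathcal G'$ is pregaussian by (G2).

*Convex functions.* Here $g'$ is bounded and monotone on $I$. Thus $\mathcal G'$ lies in a multiple of the closed symmetric convex hull of $\{1_{I\cap(-\infty,x]}:x\in I\}$. On that family $\mathbb W$ is a Brownian motion, so $\mathcal G'$ is pregaussian. The upper bound follows from $R_b(\mathcal G)\le b^2w(\mathcal G')$, and any nonconstant member gives the lower bound. □

**Proof of Corollary 1.** Fix $\varepsilon>0$. As in (5.10), there is a finite partition with $\kappa_0a_nR_b(\mathcal G_\varepsilon)\le\varepsilon$ for large $n$. For each $n$, one of its cells contains a fixed positive fraction of the indicators with $x\in I\cap b\mathbb Z$. By (5.11) and Sudakov's inequality,

$$R_b(\mathcal G_\varepsilon)\ge C^{-1}b^{3/2}\sqrt{\log(1/b)}$$

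for large $n$, with $C$ independent of the partition. Proposition 1 gives $\limsup_na_nR_b(\mathcal G)\le C\varepsilon$, and $\varepsilon$ is arbitrary. □

**Proof of Corollary 2.** Take $I$ so large that $V$ stays in its interior with probability close to one. On this event, apart from an event of vanishing probability, we may replace $g_x$ by the continuous function in $\mathcal B$ that agrees with it on $I$. The derivatives are $-1_{I\cap(-\infty,x)}$, and they form a pregaussian set.

By Theorem 3, the normalized error converges stably to $-\mathbb W(1_{(-\infty,x)}\sqrt\lambda)$. Given $\mathcal F$, this is a Brownian motion run with the continuous clock $\int_{-\infty}^x\lambda$, whose terminal value is $\int_0^1\tau_t^2dt$. The uniform consistency of $\widehat S^{(1)}$ gives $\hat s_n^2\to\int_0^1\tau_t^2dt$ in probability. The result follows from stable convergence and Brownian scaling, on letting $I$ increase to $\mathbb R$. □
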